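# DIFFUSION COMPOSITION AT EVERY RANK: EXACT NOISE ORDER AND THE VALUE OF RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can random queries make it cheaper to assemble a joint diffusion score from two single-condition scores? In a Gaussian score-oracle model, Anonymous (2027) showed that accuracy $\eta$ costs $\Theta((\log(1/\eta))^r)$ deterministic queries at fixed correlation rank $r$, and left the randomized cost open. We bound both costs from above and below, with constants independent of the rank and the dimension. The controlling quantity is the ordered list of all products of canonical correlations. At fixed rank, randomization does not change the query order. With many equal correlations $\rho$, it reduces the cost from $r^{\Theta(\log(1/\eta))}$ to a rank-independent polynomial in $1/\eta$, whose optimal exponent is $2$ for $\rho\le1/2$. For correlations decaying like $j^{-a}$, the optimal deterministic and randomized exponents are $1/a$ and $2/(2a+1)$. We also determine, up to constant factors, the error forced by source noise $\delta$ at fixed rank. It is $\delta^{1-\rho_1^2}(\log(1/\delta))^{\rho_1^2/2+(\kappa-1)/4}$, where $\kappa$ is the multiplicity of the largest correlation $\rho_1$.

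## 1 INTRODUCTION

Two conditional diffusion models can each be accurate while the sum of their scores misses the joint condition. The reason is that multiplying likelihoods does not commute with adding noise. Score addition (Liu et al., 2022) has therefore been supplemented by MCMC and by Gaussian posterior corrections (Du et al., 2023; Linhart et al., 2026).

Anonymous (2027) asked how well *any* correction can do when the background is Gaussian and the two bounded likelihoods act on disjoint blocks. Their Theorem 1 shows that source error $\delta$ becomes target error $\delta^{1-\rho_1^2+o(1)}$. Their Theorem 2 shows that the best deterministic error after $Q$ exact queries satisfies

$$ce^{-C(Q+1)^{1/r}}\le\mathcal R^{\det}_{Q,0}\le C'e^{-c'Q^{1/r}}. \tag{1}$$

These laws leave three questions. The lower bound in (1) does not cover randomized algorithms, which that paper lists as an open problem. The constants in (1) depend on the rank and on every correlation, so it gives no information as the rank grows. Finally, the $o(1)$ in the noise exponent is undetermined. Table 1 summarizes our answers.

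Table 1: Same-noise sources. Rows 2–4 count exact queries for accuracy $\eta$. Powers of $\eta$ refer to the worst case over the rank.

| Regime | Anonymous (2027) | Here: deterministic | Here: randomized |
|---|---|---|---|
| Noise floor | $\delta^{1-\rho_1^2+o(1)}$ | $\Theta\big(\delta^{1-\rho_1^2}(\log\frac1\delta)^{\rho_1^2/2+(\kappa-1)/4}\big)$ | same order |
| Fixed rank | $\Theta((\log\frac1\eta)^r)$, deterministic only | same order | $\Theta((\log\frac1\eta)^r)$ |
| $\rho_j=\rho\le\frac12$, large $r$ | grid exponential in $r$ | $r^{\Theta(\log(1/\eta))}$ | $\eta^{-2+o(1)}$ |
| $\rho_j\asymp j^{-a}$ | truncated grid at least exponential in $\eta^{-1/a}$ | $\eta^{-1/a+o(1)}$ | $\eta^{-2/(2a+1)+o(1)}$ |

**Relation to prior work.** From Anonymous (2027) we take the model, the averaging of passive coordinates, the conditioning identity (9), normalization at the origin, and the use of zero answers and parity in lower bounds. Hölder stability under an a priori bound is classical (John, 1960). Our sharper noise estimates use a sphere-trace argument in the manner of Agmon and Hörmander (1976), and randomized wave packets as in Fefferman (1971).

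Gaussian priors are an established route to Monte Carlo lower bounds for linear problems (Heinrich, 1992; Kunsch, 2017; Krieg et al., 2024). Our target is nonlinear and finite dimensional, so we combine such a prior with the anticoncentration inequality of Carbery and Wright (2001). Our deterministic adversary is a sign-function argument of Hobby–Rice type (Hobby and Rice, 1965).

The randomized algorithm rests on the isometry of Bargmann (1961) and an inequality of Janson (1983). Complex random directions have been used to sketch polynomial kernels (Wacker et al., 2022) and Taylor expansions (Gunn, 2026). Score-query lower bounds for sampling (Xun and Price, 2026) concern a different task.

**Contributions and scope.** Theorem 1 gives the exact order of the noise floor. Theorem 2 extends (1) to randomized algorithms and makes it uniform in the rank. Corollary 3 extracts the sharp exponents. The rank-uniform upper bounds use exact scores, and Proposition 4 shows that they cannot hold under a rank-independent error tolerance. All results count oracle calls, and we report no experiments.

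## 2 THE COMPOSITION MODEL

Write $H_\Gamma f(x)=\mathbb Ef(x+\Gamma^{1/2}G)$, where $G$ always denotes a standard Gaussian. Let $U,V$ be jointly Gaussian, each with mean zero and identity covariance, of arbitrary dimensions. Their only nonzero cross-covariances are $\mathbb EU_jV_j=\rho_j$ for $j\le r$, where $1>\rho_1\ge\dots\ge\rho_r>0$ and $r\ge1$. The first $r$ coordinates of each block are *active* and the others *passive*. Put $D=\operatorname{diag}(\rho_j)$ and $S=I_r-D^2$.

Likelihoods $f,g$ are *admissible* if they are measurable with values in $[m,M]$, where $0<m<1<M$. Set $\epsilon_0=\min\{1-m,M-1\}$. The target is the full vector

$$Z=\nabla\log w(0,0),\qquad w(x,y)=\mathbb Ef(x+U)g(y+V). \tag{2}$$

Translation reduces any other target point to the origin. The joint diffusion score is a known affine function of this vector (Anonymous, 2027, Eq. (4)).

A query evaluates

$$q_A=\nabla\log H_{\operatorname{diag}(\Gamma_A,I)}f\qquad\text{or}\qquad q_B=\nabla\log H_{\operatorname{diag}(\Gamma_B,I)}g$$

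at a chosen point, with adversarial Euclidean error at most $\delta$. The known matrices $\Gamma_A,\Gamma_B\succ0$ act on the active coordinates. *Same-noise* sources have $\Gamma_A=\Gamma_B=I_r$.

We write $\mathcal R^{\det}_{Q,\delta}$ for the minimax Euclidean error of adaptive deterministic algorithms with at most $Q$ queries. The risk $\mathcal R^{\rm ran}_{Q,\delta}$ is the minimax expected error when queries and output are Borel functions of the earlier answers and an independent seed. When $Q=\infty$, the algorithm receives both noisy fields in full, and only measurability in the seed is required. The least budgets giving error at most $\eta$ with $\delta=0$ are $Q^{\det}(\eta)$ and $Q^{\rm ran}(\eta)$.

## 3 MULTIPLICITY DETERMINES THE EXACT NOISE FLOOR

Let $\alpha$ be the largest number in $(0,1]$ such that $S\succeq\alpha\Gamma_A$ and $S\succeq\alpha\Gamma_B$. If $\alpha=1$, the complete-field risk is $\Theta(\delta)$ by Anonymous (2027). The next theorem covers every other case.

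**Theorem 1 (Exact noise order).** *Fix $m,M,D,\Gamma_A,\Gamma_B$ with $\alpha<1$, and put*

$$\kappa=\max\{\dim\ker(S-\alpha\Gamma_A),\ \dim\ker(S-\alpha\Gamma_B)\}.$$

*As $\delta\downarrow0$, with constants independent of the passive dimensions,*

$$\mathcal R^{\det}_{\infty,\delta}\asymp\mathcal R^{\rm ran}_{\infty,\delta}\asymp\delta^\alpha\big(\log(1/\delta)\big)^{\frac{1-\alpha}2+\frac{\kappa-1}4}. \tag{3}$$

*For same-noise sources, $\alpha=1-\rho_1^2$ and $\kappa$ is the multiplicity of $\rho_1$.*

**Mechanism.** In coordinates where the source covariance is the identity, the source stops resolving frequencies at the radius $k$ given by $ke^{-k^2/2}=\delta$. One wave at that frequency, as used by Anonymous (2027), moves the target by about $ke^{-\alpha k^2/2}$.

For $\kappa>1$ a single wave is not extremal. There is room for about $k^{\kappa-1}$ wave packets through the origin. We shape them to be small where they overlap, both before smoothing and at the source smoothing level. At the intermediate level seen by the target they are not small there, and random phases gain a factor $k^{(\kappa-1)/2}$. Appendix A gives this construction and proves that no larger gain is possible.

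## 4 PRODUCTS OF CORRELATIONS CONTROL THE QUERY COST AT EVERY RANK

For $\nu\in\mathbb N^r$, with $0\in\mathbb N$, let $\rho^\nu=\prod_j\rho_j^{\nu_j}$. List these numbers with multiplicity as

$$1=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots.$$

We call this list the *product spectrum*. It consists of the nonzero singular values of the map $g\mapsto\mathbb E[g(V)\mid U]$.

**Theorem 2 (Rank-uniform query laws).** *Fix $\bar\rho\in(0,1)$, $\epsilon>0$, and $0<\gamma\le1/2$ with $\gamma<1-\bar\rho$. There are $c,C>0$, depending only on these numbers and on $m,M$, such that for same-noise sources, all dimensions, all ranks, all correlations with $\rho_1\le\bar\rho$, and all $Q\ge4$,*

$$c\lambda_Q^{C}\le\mathcal R^{\det}_{Q,0}\le C\lambda_Q^{c}, \tag{4}$$

$$c\lambda_Q^{C}\,Q^{-1/2-\epsilon}\le\mathcal R^{\rm ran}_{Q,0}\le C\lambda_Q^{c}\,Q^{-\gamma}. \tag{5}$$

*Nonadaptive algorithms achieve the upper bounds. The lower bounds hold for a single output coordinate, even if the algorithm may choose a new positive definite smoothing covariance at each call. On some admissible input, every randomized algorithm incurs the error on the left of (5) with probability at least $4/5$.*

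Up to constant factors and powers, the deterministic risk is therefore $\lambda_Q$ and the randomized risk is $\lambda_Q/Q$.

### 4.1 THREE SPECTRAL REGIMES

**Corollary 3 (When randomization helps).**

*(a) For fixed correlations and any fixed $\Gamma_A,\Gamma_B\succ0$,*

$$Q^{\rm ran}(\eta)=\Theta\big((\log(1/\eta))^r\big).$$

*(b) Take same-noise sources and $\rho_1=\dots=\rho_r=\rho$, with $\rho$ fixed. Uniformly for small $\eta$ and $r\ge\log^2(1/\eta)$, we have $Q^{\det}(\eta)=r^{\Theta(\log(1/\eta))}$. In contrast,*

$$\eta^{-2+o(1)}\le\sup_rQ^{\rm ran}(\eta)\le\eta^{-\max\{2,\,1/(1-\rho)\}-o(1)}.$$

*(c) Take same-noise sources whose correlations are the first $r$ terms of a fixed nonincreasing sequence with $\rho_1<1$ and $\rho_j\asymp j^{-a}$, $a>0$. Then*

$$\sup_rQ^{\det}(\eta)=\eta^{-1/a+o(1)},\qquad\sup_rQ^{\rm ran}(\eta)=\eta^{-2/(2a+1)+o(1)}.$$

Part (a) settles the open problem at fixed rank. Part (b) shows that this answer does not persist at large rank: no deterministic budget works for all ranks, whereas a polynomial randomized budget does.

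### 4.2 A CONSTRUCTION FROM COMPLEX RANDOM DIRECTIONS

With $u=H_If$ and $v=H_Ig$, Mehler's expansion gives

$$w(x,y)=\sum_{\nu\in\mathbb N^r}\frac{\rho^\nu}{\nu!}\,\partial^\nu u(x)\,\partial^\nu v(y). \tag{6}$$

The algorithm has three steps.

1. Compute the $Q$ heaviest terms of (6), and their gradients, from finite differences of score values.
2. In each degree, estimate the remaining terms by differentiating $u$ along a complex Gaussian direction and $v$ along its conjugate.
3. Average the samples, add the terms from step 1, and form $\nabla w/w$.

Derivatives along a complex direction are determined by values on a real plane. All queries are therefore real, and the cost of one sample does not depend on $r$. Appendix B analyzes this algorithm. Appendix C proves the lower bounds, and Appendix D deduces Theorem 2 and Corollary 3.

### 4.3 RANK-UNIFORM RECOVERY REQUIRES PRECISE SOURCES

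Finite differences amplify source errors. Some dependence of the required precision on the rank is unavoidable for every algorithm.

**Proposition 4 (No rank-independent tolerance).** *Take same-noise sources and $\rho_1=\dots=\rho_r=\rho$. There are $c,C>0$, depending only on $m,M$, such that $\mathcal R^{\rm ran}_{\infty,\delta}\ge c\rho^2$ whenever $r\ge C$ and $\delta\ge Cr^{-1/4}$.*

The proof is in Appendix E.

## 5 DISCUSSION

The multiplicity of the top correlation fixes the logarithmic factor in the noise floor. The product spectrum fixes the query cost, and it shows when random sampling helps: when many products have comparable size.

Three questions remain. We do not identify the best constant in the fixed-rank rate $e^{-\Theta(Q^{1/r})}$. For equal correlations above $1/2$, the two randomized exponents in Corollary 3(b) differ. We also have no sharp joint law in $Q$, $\delta$ and $r$, although Proposition 4 shows that such a law must couple noise and rank.

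## A THE EXACT NOISE ORDER

Constants in this appendix depend on the fixed model, but not on $k$ or $\delta$.

Let $\Gamma$ be either source covariance, and let $\kappa_0=\dim\ker(S-\alpha\Gamma)$, which may be zero. A fixed linear change of variables turns $\Gamma$ into $I$ and makes $S$ diagonal, with its first $\kappa_0$ entries equal to $\alpha$ and the others larger. Write $x=(x',x'')\in\mathbb R^{\kappa_0}\times\mathbb R^{r-\kappa_0}$. Lemmas 5–7 use these coordinates. The change of variables affects gradient norms and Gaussian decay rates only by constant factors.

### A.1 MULTIPLIERS ON A THIN FREQUENCY SHELL

Call a measurable function $\psi$ a *test function* if $|\psi(x)|\le Ce^{-c|x|^2}$. For $k\ge2$ put $W(x)=1+|x'|/k+|x''|$.

**Lemma 5.** *Let $\psi$ be a test function. Let $\omega\in C^\infty(\mathbb R)$ and all its derivatives be $O(e^{-c|t|})$. Suppose $|\partial^\beta\sigma(\xi)|\le C_\beta(1+|\xi|)^j$ for all $\beta$, where $j$ is a fixed integer. Define a Schwartz function $b$ by*

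$$\widehat b(\xi)=\sigma(\xi)\,\omega(|\xi|^2-k^2)\,e^{-\xi^\top(S-\alpha I)\xi/2}\,\widehat\psi(\xi).$$

*Then $\|Wb\|_1\le Ck^{j+(\kappa_0-1)/2}$.*

*Proof.* Put $t=|\xi|^2-k^2$. Since $\big||\xi|-k\big|\le|t|$, both $(1+|\xi|)/(1+k)$ and its reciprocal are at most $1+|t|$. Apply at most $r+1$ derivatives from $(k^{-1}\partial_{\xi'},\partial_{\xi''})$ to the factor multiplying $\widehat\psi$. The result is bounded by

$$C(1+|\xi|)^j(1+|\xi'|/k+|\xi''|)^{r+1}e^{-c|t|-c|\xi''|^2}\le C'k^je^{-c'|t|}.$$

Let $\varphi$ be a derivative of $\widehat\psi$ of order at most $r+1$. For $s\ge1$, the divergence theorem applied to $|\varphi|^2\xi/s$ on the ball of radius $s$ gives

$$\int_{|\xi|=s}|\varphi|^2\le r\|\varphi\|_2^2+2\|\varphi\|_2\|\nabla\varphi\|_2\le C.$$

Consequently

$$\int e^{-2c'|t|}|\varphi|^2\,d\xi\le Ce^{-2c'(k^2-1)}+C\int_1^\infty e^{-2c'k|s-k|}\,ds\le C/k.$$

The Leibniz rule and Plancherel's theorem now give $\|W^{r+1}b\|_2\le Ck^{j-1/2}$. Since $\|W^{-r}\|_2\le Ck^{\kappa_0/2}$, Cauchy–Schwarz completes the proof. □

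**Lemma 6.** *Suppose $|h|\le C$ and $H_Ih=\theta v+E$, where $\theta,v$ are smooth and*

$$\theta(0)=0,\qquad|\nabla\theta|\le C\delta,\qquad|v|+|\nabla v|+|\Delta v|\le C,\qquad|E|\le\varepsilon.$$

*For every test function $\psi$, every $|\beta|\le1$ and every $k\ge2$,*

$$\Big|\int\psi\,\partial^\beta H_Sh\Big|\le Ck^{|\beta|+(\kappa_0-1)/2}e^{-\alpha k^2/2}\Big[1+e^{k^2/2}\Big(\frac\delta k+\varepsilon\Big)\Big]. \tag{7}$$

*Proof.* Fix a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The functions

$$\omega_+(t)=\chi(t)e^{-\alpha t/2},\qquad\omega_-(t)=(1-\chi(t))e^{(1-\alpha)t/2}$$

satisfy the hypothesis of Lemma 5, and $e^{-\alpha t/2}=\omega_+(t)+e^{-t/2}\omega_-(t)$. Define $b_+$ as in that lemma from $\omega_+$ and $\sigma=(i\xi)^\beta$. Define $b_-$ from $\omega_-$ and $\sigma=(i\xi)^\beta/(1+|\xi|^2)$. Comparing Fourier transforms,

$$\partial^\beta H_S\psi=e^{-\alpha k^2/2}\big[b_++e^{k^2/2}H_I(1-\Delta)b_-\big]. \tag{8}$$

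Let $K=k^{|\beta|+(\kappa_0-1)/2}$. Lemma 5 and the inequality $1+|x|\le kW(x)$ give

$$\|b_+\|_1+\|(1-\Delta)b_-\|_1\le CK,\qquad\|\nabla b_-\|_1+\|(1+|x|)b_-\|_1\le CK/k.$$

The left side of (7) equals $|\int h\,\partial^\beta H_S\psi|$. Insert (8) and move $H_I$ onto $h$. We have $|\int hb_+|\le CK$ and $|\int E(1-\Delta)b_-|\le CK\varepsilon$. For the remaining term, integration by parts gives

$$\int\theta v\,(1-\Delta)b_-=\int b_-\big(\theta v-\theta\Delta v-\nabla\theta\cdot\nabla v\big)+\int v\,\nabla\theta\cdot\nabla b_-.$$

Since $|\theta(x)|\le C\delta|x|$, its modulus is at most $CK\delta/k$. □

### A.2 THE UPPER BOUND

The algorithm outputs the target of any admissible pair consistent with the observed fields. We must compare two pairs whose fields differ by at most $2\delta$. Change one likelihood at a time. By symmetry it suffices to compare $(f_1,g)$ with $(f_2,g)$, so let $\Gamma=\Gamma_A$.

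For a unit passive vector $e$, define functions on $\mathbb R^r$ by

$$F_i(x)=\mathbb Ef_i(x,G),\qquad J_i(x)=\mathbb E[(e\cdot G)f_i(x,G)].$$

If there are no passive coordinates, $F_i=f_i$ and $J_i$ is not needed. Rescale $f_i$ so that $u_i=H_\Gamma F_i$ satisfies $u_i(0)=1$. This changes no score and leaves $m/M\le f_i\le M/m$.

At passive location zero, the source has active part $\nabla u_i/u_i$ and $e$-component $H_\Gamma J_i/u_i$. Hence $\theta=u_1/u_2-1$ satisfies $\theta(0)=0$ and $|\nabla\theta|\le C\delta$. Moreover,

$$H_\Gamma(F_1-F_2)=\theta u_2,\qquad H_\Gamma(J_1-J_2)=\theta H_\Gamma J_2+u_1\Big(\frac{H_\Gamma J_1}{u_1}-\frac{H_\Gamma J_2}{u_2}\Big).$$

Lemma 6 thus applies to $F_1-F_2$ with $\varepsilon=0$, and to $J_1-J_2$ with $\varepsilon=C\delta$.

Let $\phi$ be the standard Gaussian density on $\mathbb R^r$. For bounded functions $F,K$ of the active coordinates, conditioning on $V$ gives

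$$\mathbb EF(x+U)K(y+V)=\int K(z)\,\phi(z-y)\,H_SF(x+D(z-y))\,dz. \tag{9}$$

Differentiate (9) at the origin and substitute $Dz$ as the integration variable. This writes $w(0,0)$ and its active derivatives as sums of at most $r+1$ terms $\int\psi\,\partial^\beta H_SF_i$ with $|\beta|\le1$. The test functions do not depend on $i$. A passive derivative in the second block only changes the bounded function $K$. A passive derivative in the first block has the form $\int\psi H_SJ_i$. All constants are uniform over unit directions.

Use (7) with $ke^{-k^2/2}=\delta$ for the $F$ terms, and with $e^{-k^2/2}=\delta$ for the $J$ terms. In both cases $k^2\asymp\log(1/\delta)$. Since $\kappa_0\le\kappa$, the changes in $w(0,0)$ and $\nabla w(0,0)$ are at most

$$C\delta^\alpha(\log(1/\delta))^{(1-\alpha)/2+(\kappa-1)/4}.$$

Finally, $w$ is bounded below and $\|\nabla w\|$ is bounded above. The same estimate therefore holds for $Z$.

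### A.3 FOCUSING WAVE PACKETS AND THE LOWER BOUND

By symmetry, assume that $\kappa_0=\kappa$ for $\Gamma=\Gamma_A$.

**Lemma 7.** *For all large $k$ there is a random real function $h$ such that every realization satisfies $|h|\le C$ and $|\nabla H_Ih|\le Cke^{-k^2/2}$ everywhere, while*

$$\mathbb E|\partial_1H_Sh(x)|\ge ck^{(\kappa+1)/2}e^{-\alpha k^2/2}\qquad(|x|\le1).$$

*Proof.* The function will depend only on $x'$. We therefore work in $\mathbb R^\kappa$, where $S=\alpha I$. Let $\mathcal D$ be a maximal $1/k$-separated set of unit vectors $\vartheta$ with $\vartheta_1\ge1/2$. Then $|\mathcal D|\asymp k^{\kappa-1}$. For $\vartheta\in\mathcal D$ put $t=\vartheta\cdot x/k$ and $y=x-(\vartheta\cdot x)\vartheta$, and define

$$h_\vartheta(x)=e^{ik\vartheta\cdot x}\,p(t)\,e^{-|y|^2/2},\qquad p(t)=t^{\kappa-1}(t-i)^{\kappa-1}e^{-t^2}.$$

Shifting the contour in the direction $\vartheta$ gives

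$$H_{sI}h_\vartheta(x)=e^{-sk^2/2}e^{ik\vartheta\cdot x}\,p_s(t)\,\frac{e^{-|y|^2/(2+2s)}}{(1+s)^{(\kappa-1)/2}},\qquad p_s(t)=\mathbb Ep\Big(t+is+\frac{\sqrt s\,G}k\Big). \tag{10}$$

For $s\in\{0,1\}$ and real $t$, the zeros of $p$ give $|p(t+is)|\le C|t|^{\kappa-1}e^{-t^2/2}$. Also $p_1'(t)=k\,\mathbb E[G\,p(t+i+G/k)]$ and $(t+G/k)^2\ge t^2/2-G^2/k^2$. It follows that

$$|p_0(t)|+|p_1(t)|+k^{-1}|p_1'(t)|\le C(|t|+1/k)^{\kappa-1}e^{-t^2/4}.$$

Using $t^2+|y|^2\ge|x|^2/k^2$, we obtain

$$|h_\vartheta(x)|+k^{-1}e^{k^2/2}|\nabla H_Ih_\vartheta(x)|\le C\Big(\frac{1+|x|}k\Big)^{\kappa-1}e^{-c|x|^2/k^2}e^{-c|y|^2}. \tag{11}$$

For $j\ge1$, the directions with $|y|\le j$ lie in two caps of angular radius at most $Cj/(1+|x|)$. At most $C(1+jk/(1+|x|))^{\kappa-1}$ of them belong to $\mathcal D$. Summing (11) over the ranges $j-1\le|y|<j$ bounds its total over $\mathcal D$ by

$$C\big(1+(1+|x|)/k\big)^{\kappa-1}e^{-c|x|^2/k^2}\le C'.$$

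Thus $h=\operatorname{Re}\sum_\vartheta\zeta_\vartheta h_\vartheta$ satisfies both uniform bounds whenever $|\zeta_\vartheta|=1$.

For $|x|\le1$, the value $p_\alpha(t)$ tends uniformly to $p(i\alpha)\ne0$ as $k\to\infty$, and $p_\alpha'(t)$ stays bounded. Since $\vartheta_1\ge1/2$, (10) gives $|\partial_1H_Sh_\vartheta(x)|\ge cke^{-\alpha k^2/2}$. Take the $\zeta_\vartheta$ independent and uniform on the unit circle. Khintchine's inequality supplies the additional factor $c|\mathcal D|^{1/2}$. □

Return to the original coordinates, where $\partial_1$ becomes the derivative $\partial_e$ along a fixed nonzero vector $e$. Choose the large solution $k$ of $ke^{-k^2/2}=\delta$. The Gaussian vector $X=D(V_1,\dots,V_r)^\top$ is nondegenerate. By Lemma 7 and Fubini's theorem, we can fix a realization $h$ such that $Y=\partial_eH_Sh(X)$ satisfies

$$\mathbb E|Y|\ge ck^{(\kappa+1)/2}e^{-\alpha k^2/2}=c\,\delta^\alpha k^{1-\alpha+(\kappa-1)/2}.$$

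One of the two admissible choices $g(V)=1\pm\epsilon_0\operatorname{sign}Y$ has $|\mathbb Eg(V)Y|\ge\epsilon_0\mathbb E|Y|$. Fix that choice. For a small constant $c_1>0$, the likelihoods $f_\pm=1\pm c_1h$ are admissible and have source fields of norm at most $\delta$. Both pairs $(f_\pm,g)$ are therefore consistent with the zero $A$ field and the exact $B$ field.

By (9), their derivatives $\partial_ew(0,0)$ in the first block are $\pm c_1\mathbb Eg(V)Y$. These have opposite signs, and $0<w\le M^2$. The two targets are thus at least $c\,\mathbb E|Y|$ apart. Any common output distribution has expected error at least half that distance for one of them. This proves Theorem 1. □

## B A RECOVERY CONSTRUCTION WITH RANK-INDEPENDENT CONSTANTS

Sources are same-noise and exact in this appendix.

**Proposition 8.** *Let $0\le l\le r$ and $1\le s\le2$. Put $\tilde\rho_j=\rho_j$ for $j\le l$ and $\tilde\rho_j=s\rho_j$ for $j>l$. Suppose all $\tilde\rho_j\le\varrho<1$, and let $\tilde\lambda$ be their product spectrum. For $Q\ge1$ and $0<\epsilon<1$,*

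$$\mathcal R^{\det}_{2Q,0}\le C\lambda_Q^{1-\epsilon},\qquad\mathcal R^{\rm ran}_{4Q,0}\le CQ^{1/s-1}\tilde\lambda_Q^{1-\epsilon},$$

*where $C$ depends only on $m,M,\varrho,l,\epsilon$. Both algorithms are nonadaptive.*

### B.1 DERIVATIVES FROM SCORE VALUES

Rescale $f,g$ so that $u(0)=v(0)=1$. Their values then lie in $[m/M,M/m]$. Call a set of multi-indices *downward closed* if it contains every $\beta\le\nu$ whenever it contains $\nu$.

**Lemma 9.** *Let $z_1,\dots,z_d$ be real directions, put $\partial_z^\nu=\prod_i(z_i\cdot\nabla)^{\nu_i}$, and let $\Lambda\subset\mathbb N^d$ be finite and downward closed. For every $\tau>0$, some $|\Lambda|$ queries determine all the vectors $\partial_z^\nu(u,\nabla u)(0)$, $\nu\in\Lambda$, within $\tau$, uniformly in $f$.*

*Proof.* Query $q_A$ at the points $t\sum_i\nu_iz_i$, $\nu\in\Lambda$. Derivatives of $q_A$ of each fixed order are bounded uniformly in $f$, because $u\ge m/M$ and the derivatives of $u$ are bounded. Forward difference quotients therefore converge uniformly to $\partial_z^\nu q_A(0)$ as $t\downarrow0$. Now

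$$\partial_z^\nu\nabla u=\sum_{\beta\le\nu}\binom\nu\beta\,\partial_z^\beta q_A\,\partial_z^{\nu-\beta}u,\qquad\partial_z^{\nu+e_i}u=z_i\cdot\partial_z^\nu\nabla u.$$

Starting from $u(0)=1$, these identities express each required quantity as a polynomial in the derivatives just approximated. It remains to take $t$ small, which can be done measurably in the directions. □

We first treat these derivatives as exact, and account for $\tau$ at the end.

### B.2 THE HEAVY TERMS

Define column vectors

$$a_\nu=\partial^\nu(u,\nabla u)(0)/\sqrt{\nu!},\qquad b_\nu=\partial^\nu(v,\nabla v)(0)/\sqrt{\nu!},\qquad\nu\in\mathbb N^r,$$

where the gradients include the passive coordinates. Let $\mathsf h_\beta$ be the orthonormal Hermite polynomials. Gaussian differentiation gives $\partial^\beta u(0)=\sqrt{\beta!}\,f_\beta$, where $f_\beta=\mathbb Ef(U)\mathsf h_\beta(U)$. Hence

$$\sum_{|\nu|=n}\|a_\nu\|^2\le\sum_{|\beta|=n}f_\beta^2+(n+1)\sum_{|\beta|=n+1}f_\beta^2\le(n+1)(M/m)^2, \tag{12}$$

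and likewise for $b_\nu$.

Expanding the translates of $f$ and $g$ in Hermite polynomials proves (6). Indeed, $\mathbb E\mathsf h_\beta(U)\mathsf h_{\beta'}(V)$ equals $\rho^\beta$ if $\beta=\beta'\in\mathbb N^r$ and vanishes otherwise. Bound (12) holds at every base point, so (6) can be differentiated term by term. The matrix

$$\mathbf W=\sum_\nu\rho^\nu a_\nu b_\nu^\top$$

thus contains $w(0,0)$ and all of $\nabla w(0,0)$ in its first row and column, and $\|\mathbf W\|_F\le C$. Given an estimate $\widehat{\mathbf W}$, divide its gradient entries by $\max\{\widehat w,(m/M)^2\}$. Since $w\ge(m/M)^2$,

$$\|\widehat Z-Z\|\le C\|\widehat{\mathbf W}-\mathbf W\|_F. \tag{13}$$

Let $\Lambda$ consist of $Q$ indices with the largest values of $\tilde\rho^\nu$. It is downward closed, so Lemma 9 supplies $a_\nu,b_\nu$ for $\nu\in\Lambda$ from $2Q$ queries. The remainder is $\sum_n\mathbf W_n$, where

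$$\mathbf W_n=\sum_{|\nu|=n,\ \nu\notin\Lambda}\rho^\nu a_\nu b_\nu^\top.$$

For the deterministic bound take $s=1$ and discard the remainder. By (12) and Cauchy–Schwarz,

$$\sum_n\|\mathbf W_n\|_F\le C\sum_n(n+1)\min\{\lambda_Q,\varrho^n\}\le C\lambda_Q^{1-\epsilon}\sum_n(n+1)\varrho^{\epsilon n}.$$

### B.3 SAMPLING THE REMAINDER

Let $z=(z_{l+1},\dots,z_r)$ be standard complex Gaussian, so that $\mathbb Ez^\beta\bar z^{\beta'}=\beta!\,\mathbf 1_{\beta=\beta'}$. Janson (1983) proved that $\|F(\sqrt{2/p}\,z)\|_{L^p}\le\|F(z)\|_{L^2}$ for holomorphic polynomials $F$ and $p\ge2$, in every dimension. If $F$ is homogeneous of degree $j$, this gives

$$\|F\|_{L^{2s}}\le s^{j/2}\|F\|_{L^2}. \tag{14}$$

It extends to vector-valued $F$, since $\|\sum_i|F_i|^2\|_{L^s}\le\sum_i\|F_i\|_{L^{2s}}^2$.

Split $\nu=(\nu',\nu'')\in\mathbb N^l\times\mathbb N^{r-l}$. For $|\nu'|\le n$ put

$$A_{n,\nu'}(z)=\sum_{\nu'':\ |\nu|=n,\ \nu\notin\Lambda}\rho^{\nu/2}a_\nu\frac{z^{\nu''}}{\sqrt{\nu''!}},$$

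and define $B_{n,\nu'}$ in the same way from $b_\nu$. By orthogonality, the matrix

$$Y_n=\operatorname{Re}\sum_{\nu'}A_{n,\nu'}(z)\,B_{n,\nu'}(\bar z)^\top$$

has mean $\mathbf W_n$. Hölder's inequality, (14) with $j=n-|\nu'|$, Cauchy–Schwarz and (12) give, in the Frobenius norm,

$$\|Y_n\|_{L^s}\le\Big(\sum_{|\nu|=n,\,\nu\notin\Lambda}\tilde\rho^\nu\|a_\nu\|^2\Big)^{1/2}\Big(\sum_{|\nu|=n,\,\nu\notin\Lambda}\tilde\rho^\nu\|b_\nu\|^2\Big)^{1/2}\le C(n+1)\min\{\tilde\lambda_Q,\varrho^n\}. \tag{15}$$

To evaluate $Y_n$, put $\zeta=\sum_{i>l}\sqrt{\rho_i}\,z_ie_i$. Without the restriction $\nu\notin\Lambda$, the sum defining $A_{n,\nu'}$ equals

$$\frac{\rho^{\nu'/2}}{\sqrt{\nu'!}\;j!}\,\partial^{\nu'}(\zeta\cdot\nabla)^j(u,\nabla u)(0),\qquad j=n-|\nu'|.$$

This involves only derivatives of order $n$ along $e_1,\dots,e_l,\operatorname{Re}\zeta,\operatorname{Im}\zeta$. Lemma 9 computes it with $(n+1)^{l+2}$ queries. The terms with $\nu\in\Lambda$ are already known and can be subtracted.

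Estimate $\mathbf W_n$ by the mean of $K_n=\lfloor Q/(2(n+1)^{l+4})\rfloor$ independent copies of $Y_n$, or by zero if $K_n=0$. This uses at most $Q$ further queries per source. For $K\ge1$, symmetrization gives

$$\mathbb E\Big\|\frac1K\sum_{i\le K}Y_n^{(i)}-\mathbf W_n\Big\|_F\le\frac2K\,\mathbb E\Big(\sum_{i\le K}\|Y_n^{(i)}\|_F^2\Big)^{1/2}\le2K^{1/s-1}\|Y_n\|_{L^s}.$$

The last step uses $s\le2$ and Jensen's inequality. Whether or not $K_n=0$, the expected error in degree $n$ is therefore at most $C((n+1)^{l+4}/Q)^{1-1/s}\|Y_n\|_{L^s}$. By (15), these errors sum to at most $CQ^{1/s-1}\tilde\lambda_Q^{1-\epsilon}$.

Only finitely many quantities are computed. Each is bounded by a polynomial in $|z|$, and its finite-difference error is at most $\tau$ times such a polynomial, uniformly in $f,g$. The additional expected error thus tends to zero with $\tau$. Choosing $\tau$ small and applying (13) proves Proposition 8. □

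## C ADAPTIVE LOWER BOUNDS FOR ONE OUTPUT COORDINATE

**Proposition 10.** *Let $1\le d\le r$ and $n,Q\ge1$. Suppose $\Lambda\subset\mathbb N^d$ has at least $4(d+1)Q$ elements, each with $|\nu|\le n$ and $\rho^\nu\ge\lambda>0$. Consider algorithms making $Q$ exact queries, with any positive definite smoothing covariances. There is $c=c(m,M)>0$ such that:*

*(i) every deterministic algorithm has error at least $c\,30^{-n}\lambda$ in $Z_1$ on some admissible pair;*

*(ii) every randomized algorithm has error at least $c\,30^{-n}d^{-3}Q^{-1/2}\lambda$ in $Z_1$, with probability at least $4/5$, on some admissible pair.*

### C.1 A POSITIVE QUADRATIC FORM IN THE SCORE

Norms and inner products of functions now refer to standard Gaussian measure on $\mathbb R^d$. Let $\varphi$ be bounded and vanish for $|x_1|>L$. Define

$$\Phi(x)=\int_0^{x_1}\varphi(t,x_2,\dots,x_d)\,dt,\qquad f=1+a\Phi,\qquad g=1+b\varphi.$$

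Then $|\Phi|\le L\sup|\varphi|$. Since $\partial_1\Phi=\varphi$ almost everywhere,

$$\partial_{x_1}w(0,0)=a\,\mathbb E\varphi(U)+ab\,\mathcal E(\varphi),\qquad\mathcal E(\varphi):=\mathbb E\varphi(U)\varphi(V)=\sum_\nu\rho^\nu\langle\varphi,\mathsf h_\nu\rangle^2. \tag{16}$$

Let $\mathcal P=\operatorname{span}\{\mathsf h_\nu:\nu\in\Lambda\}$. Every $P\in\mathcal P$ with $\|P\|_2=1$ satisfies

$$\mathcal E(\varphi)\ge\lambda\langle\varphi,P\rangle^2. \tag{17}$$

Gaussian hypercontractivity (Nelson, 1973) gives $\|P\|_4\le3^{n/2}$. Hölder's inequality then gives $\|P\|_1\ge3^{-n}$. If the complement of a set $\Omega$ has Gaussian measure at most $9^{-n}/4$, Cauchy–Schwarz yields

$$\|\mathbf 1_\Omega P\|_1\ge3^{-n}/2,\qquad\|\mathbf 1_\Omega P\|_2^2\ge1/2. \tag{18}$$

Both likelihoods depend on $d$ coordinates only. Every source answer therefore has at most $d$ nonzero entries, whatever smoothing covariance is used.

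### C.2 DETERMINISTIC ALGORITHMS

Take $L=2\cdot3^n$ and $\Omega=\{|x_1|\le L\}$. Chebyshev's inequality makes (18) applicable. For $P$ on the unit sphere of $\mathcal P$, set $\varphi=\mathbf 1_\Omega\operatorname{sign}P$.

Run the algorithm with every answer equal to zero. For each resulting $A$ query $(x,\Gamma)$ record $\nabla H_\Gamma\Phi(x)$, and for each $B$ query record $\nabla H_\Gamma\varphi(x)$. This defines an odd map from the sphere into $\mathbb R^{dQ}$. It is continuous by dominated convergence and Fubini's theorem, because a nonzero polynomial has a null zero set. Since $\dim\mathcal P>dQ$, the Borsuk–Ulam theorem gives a zero $P$. Replacing $P$ by $-P$ if necessary, we may assume $\mathbb E\varphi(U)\ge0$.

Take $b=\epsilon_0$ and $a=\pm\epsilon_0/L$. Both pairs are admissible, and both produce the all-zero transcript. By (16)–(18), their values of $Z_1$ have opposite signs and modulus at least

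$$\frac{\epsilon_0^2\lambda\,9^{-n}}{4LM^2}\ge c\,27^{-n}\lambda.$$

The common output misses one of them by at least this amount. This proves (i).

### C.3 RANDOMIZED ALGORITHMS

**A prior that is usually admissible.** Choose $\Lambda'\subset\Lambda$ with $N=2(d+1)Q$ elements, all having the same parity of $\nu_1$. Put

$$L=3^{n+1}\sqrt d,\qquad\Omega=\Big\{x:\ |x|\le L,\ \sum_{\nu\in\Lambda'}\mathsf h_\nu(x)^2\le9^{n+1}N\Big\}.$$

By Markov's inequality, the complement of $\Omega$ has measure at most $2\cdot9^{-n-1}$, so (18) holds. For $\xi\sim N(0,I_N)$ let

$$P_\xi=\sum_{\nu\in\Lambda'}\xi_\nu\mathsf h_\nu,\qquad\varphi=\mathbf 1_\Omega P_\xi.$$

The Hermite recurrence gives $|\mathsf h_j(t)|\le(1+|t|)^j$, and $\partial_i\mathsf h_\nu=\sqrt{\nu_i}\,\mathsf h_{\nu-e_i}$. On the ball $|x|\le L$ we thus have $|\nabla P_\xi|\le|\xi|/\tau$, where $\tau^{-1}=\sqrt{nN}(1+L)^n$.

Take a $\tau$-net inside $\Omega$ with at most $(1+2L/\tau)^d$ points. Since $N\le(d+1)^n$, the logarithm of its size is at most $Cd^2n^2$. At each net point, $P_\xi$ is centered Gaussian with variance at most $9^{n+1}N$. Moving to the nearest net point changes $P_\xi$ by at most $|\xi|$. The Gaussian maximal inequality gives

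$$\mathbb E\sup|\varphi|\le B/10,\qquad B=C\,3^nnd\sqrt N,$$

for a suitable absolute constant $C$. Set $a=\epsilon_0/(LB)$ and $b=\epsilon_0/B$. The pair $(f,g)$ is then admissible with probability at least $9/10$.

**The target as a function of $\xi$.** The set $\Omega$ is symmetric in $x_1$, so $\varphi$ and $\Phi$ have opposite parities in $x_1$. Changing the signs of both $U_1$ and $V_1$ preserves the joint law. Hence $\mathbb E\Phi(U)\varphi(V)=0$, and $w(0,0)$ is affine in $\xi$. By (16)–(18), $\partial_{x_1}w(0,0)$ is a linear function of $\xi$ plus $ab\,\xi^\top A\xi$, where $A$ is symmetric and

$$A\succeq(\lambda/4)I_N. \tag{19}$$

**Conditioning on the transcript.** Fix the seed. Each answer is determined by $d+1$ linear forms in $\xi$: the value and gradient of the smoothed perturbation at the query point. For inadmissible $\xi$ we define the answer by the same ratio, or as zero if the denominator vanishes. Reveal all these forms.

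Each form is selected using only earlier values. Orthogonalize it against the earlier forms. By induction, the conditional law of $\xi$ given all revealed values is that of $\xi_0+\Pi G$. Here $\xi_0$ and the orthogonal projection $\Pi$ are determined by those values, and

$$\operatorname{rank}\Pi\ge N-(d+1)Q=N/2.$$

The output $\widehat Z_1$ is also determined by them. Therefore

$$Y=\partial_{x_1}w(0,0)-\widehat Z_1\,w(0,0)$$

is conditionally a quadratic polynomial in $G$, with quadratic part $ab\,G^\top\Pi A\Pi G$. By (19), its conditional variance is at least

$$2a^2b^2\|\Pi A\Pi\|_F^2\ge a^2b^2\lambda^2N/16.$$

Carbery and Wright (2001) proved that a nonzero polynomial $Y$ of degree at most two in a standard Gaussian vector satisfies $\mathbb P(|Y|\le t\|Y\|_2)\le C\sqrt t$, with $C$ absolute. Hence $|Y|\ge c\,ab\lambda\sqrt N$ with probability at least $9/10$.

With probability at least $4/5$ over $\xi$ and the seed, this inequality holds and the pair is admissible. On that event,

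$$|Z_1-\widehat Z_1|=\frac{|Y|}{w(0,0)}\ge\frac{c\,\lambda\sqrt N}{LB^2}\ge\frac{c'\lambda}{27^nn^2d^{5/2}\sqrt N}\ge c''30^{-n}d^{-3}Q^{-1/2}\lambda.$$

By Fubini's theorem, some admissible $\xi$ gives this error with probability at least $4/5$ over the seed alone. This proves (ii). □

## D FROM INDEX SETS TO THE SPECTRAL LAWS

### D.1 PROOF OF THEOREM 2

**Upper bounds.** Let $K\ge1$, and let $\nu$ range over the $K+1$ heaviest indices. The indices $4\nu+ie_1$, $0\le i\le3$, are distinct. Their weights are at least $\lambda_K^4\rho_1^3\ge\lambda_K^7$. Thus $\lambda_{4K+3}\ge\lambda_K^7$, and

$$\lambda_{\lfloor Q/4\rfloor}\le\lambda_Q^{1/7}\qquad(Q\ge4).$$

Apply Proposition 8 with budget parameter $\lfloor Q/4\rfloor$, with $l=0$, and with $s=1/(1-\gamma)$. The assumptions on $\gamma$ give $s\le2$ and $s\bar\rho<1$. Moreover $s\rho_j\le\rho_j^{c_0}$, where $c_0=1-\log s/\log(1/\bar\rho)>0$. Hence $\tilde\lambda_K\le\lambda_K^{c_0}$, and both upper bounds follow.

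**Lower bounds.** Fix an integer $n_0\ge2$ with $3/(n_0-1)\le\epsilon$. Put

$$d_0=\big\lceil(4\,n_0!\,Q)^{1/(n_0-1)}\big\rceil,\qquad d_1=\#\{j:\rho_j\ge\lambda_Q\}\ge1.$$

If $d_1\ge d_0$, take $d=d_0$ and let $\Lambda$ contain all indices in $\mathbb N^d$ of degree at most $n_0$. Their weights are at least $\lambda=\lambda_Q^{n_0}$, and

$$|\Lambda|=\binom{d_0+n_0}{n_0}\ge\frac{(d_0+1)^{n_0}}{n_0!}\ge4(d_0+1)Q. \tag{20}$$

If $d_1<d_0$, take $d=d_1$. The $Q+1$ heaviest indices $\nu$ are supported on the first $d$ coordinates. With $e_0=0$, let $\Lambda$ consist of

$$8\nu+4e_j+ie_1,\qquad0\le j\le d,\quad0\le i\le3.$$

Reduction modulo $4$ and then modulo $8$ shows that these $4(d+1)(Q+1)$ indices are distinct. Their weights are at least $\lambda=\lambda_Q^{15}$.

In either case, the largest degree $n$ in $\Lambda$ satisfies $\bar\rho^{\,n}\ge\lambda$, so $30^{-n}\lambda\ge\lambda_Q^C$. Also $d^{-3}\ge d_0^{-3}\ge cQ^{-\epsilon}$. Proposition 10 gives both lower bounds and the additional assertions about them. □

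### D.2 PROOF OF COROLLARY 3

(a) For fixed correlations and $t\ge1$, the number of indices with $\rho^\nu\ge e^{-t}$ is of order $t^r$. Hence $\log(1/\lambda_Q)\asymp Q^{1/r}$. The lower bound in (5) holds for any source covariances and gives $\mathcal R^{\rm ran}_{Q,0}\ge ce^{-CQ^{1/r}}$. For same-noise sources, (5) also gives the matching upper bound. For other fixed covariances, use the upper bound in (1), which Anonymous (2027, Theorem 2 and Appendix B.1) attains with a Borel rule.

(b) Here $\lambda_Q=\rho^n$, where $n$ is the least integer with $\binom{r+n}n>Q$. By (4), for small $\eta$,

$$\binom{r+n_-}{n_-}\le Q^{\det}(\eta)\le\binom{r+n_+}{n_+}$$

with integers $n_\pm\asymp\log(1/\eta)$ independent of $r$. We may take $n_-\le\log(1/\eta)\le\sqrt r$. The left side is then at least $r^{n_-/2}$, and the right side is at most $(r+1)^{n_+}$.

For the randomized upper bound, use $\lambda_Q\le1$ in (5) and let $\gamma\uparrow\min\{1/2,1-\rho\}$. For the lower bound, take $r\ge Q$, so that $\lambda_Q=\rho$, and let $\epsilon\downarrow0$.

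(c) Fix $l$ with $\rho_{l+1}\le1/4$. Apply Proposition 8 with $s=2$, replacing $l$ by $r$ if $r<l$. For each $t>1/a$, uniformly in $r$,

$$(Q+1)\tilde\lambda_Q^{\,t}\le\sum_\nu(\tilde\rho^\nu)^t=\prod_{j\le r}(1-\tilde\rho_j^{\,t})^{-1}\le C_t.$$

Thus $\lambda_Q\le\tilde\lambda_Q\le C_t'Q^{-1/t}$. The deterministic and randomized risks are at most $Q^{-a+o(1)}$ and $Q^{-a-1/2+o(1)}$, uniformly in $r$.

Conversely, fix $n_0\ge2$ and take $r\ge d_0$. Use the set in (20), whose weights are at least $\rho_{d_0}^{n_0}\ge c_{n_0}Q^{-an_0/(n_0-1)}$. Proposition 10 bounds the two risks below by

$$c_{n_0}'Q^{-an_0/(n_0-1)}\qquad\text{and}\qquad c_{n_0}'Q^{-1/2-(an_0+3)/(n_0-1)}.$$

Since $n_0$ is arbitrary, the exponents match. Inverting the rates gives the stated query counts. □

## E SOURCE PRECISION AT LARGE RANK

We prove Proposition 4. Put $d=r-1$, and let $h$ be the indicator of $\{\sum_{j=2}^rx_j^2\le d-3\}$ minus its Gaussian mean.

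Let $\Psi$ and $\psi$ be the distribution function and density of $\chi^2_{d-1}$. The density increases up to its mode $d-3$, and Stirling's formula gives $\psi\le Cd^{-1/2}$. Since it integrates to one, $y^2\psi(d-3-y^2)\le1$. Combining the two bounds,

$$|y|\,\psi(d-3-y^2)\le Cd^{-1/4}\qquad(y\in\mathbb R).$$

The function $H_Ih$ is radial in $(x_2,\dots,x_r)$. At radius $t$ it equals $\mathbb E\Psi(d-3-(t+G)^2)$ minus a constant. Therefore $|\nabla H_Ih|\le Cd^{-1/4}$ everywhere.

Take $f_\pm=1\pm\epsilon_0h$ and $g(y)=1+\epsilon_0\sin(y_1)h(y)$. When $\delta\ge Cr^{-1/4}$, both pairs are consistent with the zero $A$ field and the exact $B$ field. With $\mathcal E$ as in (16),

$$\partial_{y_1}w(0,0)=\pm\epsilon_0^2e^{-1/2}\mathcal E(h).$$

The polynomial $P=(\sum_{j=2}^rx_j^2-d)/\sqrt{2d}$ is a unit combination of Hermite polynomials of degree two. Hence $\mathcal E(h)\ge\rho^2\langle h,P\rangle^2$. The central limit theorem and uniform integrability give $\langle h,P\rangle\to-(2\pi)^{-1/2}$ as $r\to\infty$.

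For large $r$, the two targets therefore have components of opposite signs and modulus at least $c\rho^2$. Any common output distribution has expected error at least $c\rho^2$ for one of them. □
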